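# A characterization of the log-barrier among decentralized scale-free feedbacks for safe GNE seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider passive dynamic agents in a game whose shared convex constraints must hold for all time. A known solution adds one common log-barrier to every cost, and we ask what else would work. Each agent may use a memoryless repulsion computed from the constraint values and its own constraint gradients. We require these rules to be scale-free: independent of the units of the constraints and homogeneous of a common degree $\gamma$. We classify the families of such rules that are safe for every population, game and constraint set. Without noise, a family is safe if and only if all its rules point along the negative partial gradient of one weighted log-barrier. Under Brownian input noise of bounded, possibly state-dependent intensity, the same condition is exact for $\gamma>1$, and no family is safe for $\gamma<1$. For $\gamma=1$, the safe rules are exactly the log-barrier gradients whose weights are proportional across agents and no smaller than each agent's noise level. This threshold does not depend on the size of the game or the shape of the feasible set. For asynchronous agents, we also prove a necessary common-price condition for continuous rules that only have a limiting direction at the boundary.

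## I. Introduction

In many applications of generalized Nash equilibrium (GNE) seeking, the actions are outputs of physical systems and the shared constraints are hard limits. Romano and Pavel [1] showed that passive agents respect such limits for all time if they all add the same log-barrier to their costs. Later work obtains feasible trajectories together with exact convergence. Examples are safe flows for variational inequalities [2], violation-free distributed optimization [3], and GNE seeking with control barrier functions [4]. Each of these methods uses a common barrier, a common multiplier or an exchange of dual information. Multiplier consensus can be dropped for linear equality constraints that need only hold in the limit [5].

Agreement is a strong requirement in a noncooperative game. One would like each agent to choose its own repulsion from the boundary, expecting that strong enough repulsions are safe in any combination. In this paper we show that this expectation is false, and we determine what safety requires within a large class of rules.

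For noisy systems, almost-sure safety through reciprocal barriers is studied in [6]. The closest results to our sufficient condition are due to Lépingle. They treat standard Brownian motion with normal repulsion in a polyhedron [7] and oblique logarithmic repulsion in a quadrant [8]. In particular, the noise threshold below is known for integrators with constant isotropic noise in a polyhedron. These works analyze a given feedback. We know of no earlier result that derives the form of the feedback from safety.

*Contributions.* We consider memoryless, communication-free, scale-free rules of a common degree $\gamma$. A family of rules is called safe if it works for all populations of passive agents, all games and all compact convex constraint sets with a Slater point.

1. Without noise, or when $\gamma>1$, a family is safe exactly when it is aligned with one weighted log-barrier (Theorem 1). The agents' multipliers at rest are then proportional, as in Rosen's normalized equilibrium [9]. No rule that depends only on the agent's own linearized feasible set is safe.
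2. With noise, $\gamma=1$ is the smallest possible degree. At this degree the rule of agent $i$ must be exactly a log-barrier gradient with weights $\rho_{i\ell}=\alpha_i\sigma_\ell\ge T_i$, where $T_i$ is its noise level (Theorem 2). This condition is also sufficient, including for nonlinear agents, degenerate noise and arbitrarily sharp corners. The necessity proof uses state-dependent noise.
3. For this law we bound the mean-square distance to equilibrium when the weighted game is strongly monotone (Theorem 3). For asynchronous integrators, we show that a common price remains necessary for rules that are not scale-free but have a limiting direction (Theorem 4).

The necessity statements concern safety on *every* constraint set. On a particular set, other rules may be safe.

Several ideas are borrowed. Invariance under units also leads to a product in Nash's bargaining theory [10], and our common price comes from the separation argument familiar from no-arbitrage theorems. Lemma 7 follows the invariance argument of [1]. Lemma 8 combines McKean's martingale argument with the completely-$\mathcal S$ condition for reflected diffusions [11]; linear test functions are also used in [8]. Lemma 10 uses transport by state-dependent diffusion [12] and Khasminskii's polar decomposition [13].

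Section II gives background and Section III formulates the problem. Section IV finds the direction of a safe feedback and Section V treats noise. Section VI considers rules that are not scale-free. Sections VII and VIII give examples.

*Notations:* The vectors $e_\ell$ form the standard basis of $\mathbb R^p$, $\mathbf 1$ is their sum, and $\nu$ is a fixed unit vector in an agent's action space. Vector inequalities are componentwise. For a matrix $C$ with columns $C_\ell$ and a vector $s>0$, $C/s$ is the matrix with columns $C_\ell/s_\ell$. Positive constants $c$ and $K$ may change from line to line.

## II. Background

### A. Passive Agents

Agent $i$ has input and action $u_i,y_i\in\mathbb R^{m_i}$ and dynamics

$$
dx_i=(f_i(x_i)+G_iu_i)\,dt+G_iS_i\,dW_i,\qquad y_i=G_i^\top\nabla V_i(x_i), \tag{1}
$$

where the $W_i$ are independent standard Brownian motions in $\mathbb R^{m_i}$. Let $M_i=G_i^\top\nabla^2V_i(x_i)G_i$.

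**Assumption 1.**

a) $f_i$ is Lipschitz and $G_i$ has full column rank.

b) $V_i$ is $C^3$ and strongly convex, $\nabla V_i$ is Lipschitz, and $-f_i\circ(\nabla V_i)^{-1}$ is monotone.

c) Every $\bar y_i$ is the output of a state $\bar x_i$ with $f_i(\bar x_i)=0$.

d) $S_i$ is a progressively measurable $m_i\times m_i$ matrix process with $S_i^\top M_iS_i\preceq 2T_iI$.

We call $T_i\ge0$ the *noise level*. For example, $dy=u\,dt+\sqrt{2T}\,dW$ has noise level $T$. For $S_i=0$ these are the agents of [1], with $V_i\in C^3$ and no observability requirement.

The matrices $M_i$ are bounded and uniformly positive definite, so $S_i$ is bounded. The agents are equilibrium-independent passive [14], with storage

$$V_i^{\bar x_i}(x_i)=V_i(x_i)-V_i(\bar x_i)-\nabla V_i(\bar x_i)^\top(x_i-\bar x_i)\ge0 .$$

Indeed, b) and c) give $(\nabla V_i(x_i)-\nabla V_i(\bar x_i))^\top f_i(x_i)\le0$, so by Itô's formula

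$$
dV_i^{\bar x_i}\le\big[(y_i-\bar y_i)^\top u_i+m_iT_i\big]dt+(y_i-\bar y_i)^\top S_i\,dW_i . \tag{2}
$$

### B. Diffusions

We use three standard results.

**Lemma 1** ([15, Ch. V]). A continuous local martingale on a stochastic interval $[0,\tau)$ is a time-changed Brownian motion. Hence, almost surely, it does not tend to $-\infty$ as $t\uparrow\tau$. If $\tau=\infty$ and its quadratic variation is $O(t)$, then it is $o(t)$ almost surely.

**Lemma 2.** Consider an Itô equation with Lipschitz coefficients. Suppose its generator $\mathcal G$ is uniformly elliptic on the closure of a smooth, bounded, connected open set $B$.

a) The process killed on leaving $B$ has a continuous, positive transition density on $(0,\infty)\times B\times B$ [16, Chs. 2–3].

b) For Lipschitz $k$ and continuous boundary data, $\mathcal Gh=-k$ has a solution in $C^2(B)\cap C(\bar B)$ [17, Thm. 6.13].

**Lemma 3** (Doeblin, [18, Ch. 16]). Suppose that, at some time $t_0$, all transition probabilities of a Markov process dominate one nonzero measure. Then the process has a unique invariant law. Its transition probabilities converge to this law exponentially in total variation, uniformly in the initial state.

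## III. Problem Formulation

Each of $N$ agents minimizes $\mathcal J_i(y_i,y_{-i})$ subject to the shared constraints $g_\ell(y)\le0$, $\ell=1,\dots,p$. Here $y=\operatorname{col}(y_i)\in\mathbb R^m$. We work with the slacks $s_\ell=-g_\ell$ and write

$$\Omega=\{y:s(y)\ge0\},\qquad \Lambda=\textstyle\sum_{\ell=1}^p 1/s_\ell .$$

**Assumption 2.** Each $\mathcal J_i$ is convex and $C^1$ in $y_i$, and $F=\operatorname{col}(\nabla_i\mathcal J_i)$ is Lipschitz. Each $g_\ell$ is convex and $C^2$, $\Omega$ is compact, and $s(y^\circ)>0$ for some $y^\circ$.

Agent $i$ measures the slacks and knows its own constraint gradients $C_i=[\nabla_is_1,\dots,\nabla_is_p]$. Multiplying $g_\ell$ by a positive constant does not change the game. A function of $(C_i,s)$ is unaffected by such changes exactly when it depends only on

$$v_i=C_i/s .$$

For an affine constraint, $1/\|v_{i\ell}\|$ is the distance that agent $i$ can travel alone before reaching it. We pad $v_i$ with zero columns, so that one rule serves for any number of constraints.

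**Definition 1.** A *scale-free rule of degree* $\gamma>0$ is a map $\kappa$ from matrices $v=[v_1,v_2,\dots]$, with $m_\kappa$ rows and finitely many nonzero columns, to $\mathbb R^{m_\kappa}$. It satisfies $\kappa(rv)=r^\gamma\kappa(v)$ for $r\ge0$, and it is locally Lipschitz on $\mathbb R^{m_\kappa\times p}\setminus\{0\}$ for every $p$.

Agent $i$ applies

$$
u_i=-\nabla_i\mathcal J_i(y)+\kappa_i(v_i). \tag{3}
$$

Three examples of rules are:

i) a log-barrier with private weights, $\kappa_i(v)=\sum_\ell\rho_{i\ell}v_\ell$, where $\rho_{i\ell}\equiv\rho$ gives the full-information law of [1];

ii) a potential field in the agent's own distances to the constraints, $\kappa(v)=\sum_\ell\|v_\ell\|^{\gamma-1}v_\ell$;

iii) for scalar actions, $\kappa(v)=\max_\ell v_\ell+\min_\ell v_\ell$, which for affine constraints steers toward the midpoint of the agent's feasible interval.

Solutions of (1), (3) are understood in the weak sense and start from a deterministic state with $s(y(0))>0$. The *lifetime* is $\tau=\lim_n\tau_n$, where $\tau_n$ is the first time that $\min_\ell s_\ell\le1/n$ or $\|x\|\ge n$.

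**Definition 2.** A *library* $\mathcal L$ is a nonempty family of scale-free rules of one degree $\gamma$, each with a noise level $T_\kappa\ge0$. It is *safe* if $\tau=\infty$ almost surely for every solution of every closed loop (1), (3) in which:

- each $\kappa_i$ belongs to $\mathcal L$, with repetitions allowed;
- Assumption 1 holds with $T_i=T_{\kappa_i}$, and Assumption 2 holds.

Our goal is to find all safe libraries. We first show that the lifetime can end only at the boundary.

**Lemma 4.** For every $t_1<\infty$, the state stays in a deterministic compact set on $[0,\tau\wedge t_1)$. On this interval

$$
dy_i=(M_i\kappa_i(v_i)+b_i)\,dt+M_iS_i\,dW_i,\qquad M_iS_iS_i^\top M_i\preceq2T_iM_i, \tag{4}
$$

where $b_i$ is bounded by a deterministic constant.

*Proof.* Drop the index and write $x=z+G\zeta$ with $G^\top z=0$. Strong convexity gives $c\|\zeta\|^2\le\zeta^\top(y-G^\top\nabla V(z))$. Since $\Omega$ is bounded, $\|x\|\le K(1+\|z\|)$. The derivative of $z$ is an orthogonal projection of $f(x)$, so Grönwall's inequality bounds $z$ and $x$. Itô's formula then gives the equation in (4). The matrix inequality follows from $\|M^{1/2}S\|^2\le2T$. ∎

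Our counterexamples come from one family of test problems. Choose rules $\kappa_j\in\mathcal L$, constant matrices $C_j\in\mathbb R^{m_j\times p}$ and $M_j\succ0$, and vectors $s^0$ and $w$. With $A=[C_1^\top,\dots,C_N^\top]$, consider

$$
dy_j=\big[M_j\kappa_j(C_j/s)-y_j+w_j\big]dt+M_jS_j\,dW_j,\qquad s=s^0+Ay. \tag{5}
$$

Here $S_j$ is a locally Lipschitz function of $s>0$ that satisfies Assumption 1d).

**Lemma 5.** Suppose a solution of (5) starts with $s>0$ and, with positive probability, stays bounded up to a finite time at which $\min_\ell s_\ell\to0$. Then $\mathcal L$ is not safe.

*Proof.* Choose $R$ so that this happens inside $\{\|y\|<R\}$ with positive probability. Add the concave $C^2$ slack $s_{p+1}=1-\max(\|y\|^2-R^2,0)^3$. It makes $\Omega$ compact and contributes a zero column inside that ball. Take

$$f_j=0,\quad G_j=I,\quad V_j=\tfrac12x_j^\top M_jx_j,\quad \mathcal J_j=\tfrac12(y_j-w_j)^\top M_j^{-1}(y_j-w_j).$$

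Assumptions 1 and 2 hold, and inside the ball the closed loop is (5). ∎

Thus our counterexamples need only integrators with decoupled, strongly convex quadratic costs.

## IV. The Direction of a Safe Feedback

For weights $\sigma_\ell>0$, let $\phi=-\sum_{\ell\le p}\sigma_\ell\log s_\ell$ and $v\sigma=\sum_\ell\sigma_\ell v_\ell$. Then $v_i\sigma=-\nabla_i\phi$.

**Definition 3.** A library is *aligned* if there are $\sigma_1,\sigma_2,\ldots>0$ such that $\kappa(v)$ is a positive multiple of $v\sigma$ for all $\kappa\in\mathcal L$ and all $v$. The multiple may depend on $\kappa$ and $v$. In particular, $\kappa(v)=0$ exactly when $v\sigma=0$.

**Lemma 6.** Every safe library is aligned.

*Proof.* Fix $p$. We use (5) with $S_j=0$, and with $s^0=0$ in the first two steps.

*1) A common price.* Let $\mathcal C\subset\mathbb R^p$ be the set of finite sums $\sum_jC_j^\top M_j\kappa_j(C_j)$. It is a convex cone.

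Suppose one such sum equals $-\mathbf 1$. Then $q=-\operatorname{col}(M_j\kappa_j(C_j))$ satisfies $Aq=\mathbf 1$. With $w=0$, the ray $y=rq$ carries a solution of (5) with $s=r\mathbf 1$ and $\dot r=-r^{-\gamma}-r$. It reaches $r=0$ in finite time, which Lemma 5 forbids.

Hence $\mathcal C\ne\mathbb R^p$, and $\mathcal C$ lies in a half-space. That is, some $\sigma\ne0$ satisfies

$$
(C\sigma)^\top M\kappa(C)\ge0\quad\text{for all }\kappa\in\mathcal L,\ C,\ M\succ0. \tag{6}
$$

If two nonzero vectors are not positive multiples of each other, some $z$ has inner products of opposite signs with them. Taking $M=zz^\top+\epsilon I$ with small $\epsilon$ in (6) therefore shows that $\kappa(C)$ is a nonnegative multiple of $C\sigma$ whenever $C\sigma\ne0$.

If $C\sigma=0$, apply (6) to $C+\epsilon z\sigma^\top$ and let $\epsilon\downarrow0$. This gives $z^\top\kappa(C)\ge0$ for all $z$, so $\kappa(C)=0$.

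*2) The multiple is positive.* Suppose $\kappa(C_1)=0$ but $C_1\sigma\ne0$. Add agents with $C_j=\nu d_j^\top$, where the $d_j$ form a basis of $\sigma^\perp$. Then $A$ is onto, so $Aq=\mathbf 1$ for some $q$. All the rules vanish on the ray $y=rq$. With $w=-q$ we get $\dot r=-r-1$, which Lemma 5 again forbids.

*3) The weights are positive.* Take one agent with $M=I$, $w=-\nu$, $s_\ell=\nu^\top y$, and all other slacks equal to one. By the first two steps, $\kappa(\nu e_\ell^\top)=a\nu$, where $a$ has the sign of $\sigma_\ell$. On $y=r\nu$,

$$
\dot r=ar^{-\gamma}-r-1. \tag{7}
$$

Safety requires $a>0$, so $\sigma_\ell>0$.

Finally, the zero set of $d\mapsto\kappa(\nu d^\top)$ determines $\sigma$ up to a factor. After normalizing $\sigma_1=1$, the weights obtained for different $p$ are therefore consistent. ∎

For the converse, note that concavity of the slacks gives, for any $\bar y$,

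$$
-\nabla\phi(y)^\top(y-\bar y)\le\sum_{\ell=1}^p\sigma_\ell\Big(1-\frac{s_\ell(\bar y)}{s_\ell(y)}\Big). \tag{8}
$$

**Lemma 7.** An aligned library is safe if all its noise levels are zero or if $\gamma>1$.

*Proof.* By (8) with $\bar y=y^\circ$, we have $\|\nabla\phi\|\ge c\Lambda$ when $\Lambda$ is large. Also $\|v_i\|\le K\Lambda$. So for at least one agent, $v_i/\Lambda$ lies in the compact set $\{v:\|v\|\le K,\ \|v\sigma\|\ge c\}$, on which $\kappa_i$ does not vanish. By alignment, every term $(v_i\sigma)^\top M_i\kappa_i(v_i)$ is nonnegative. Their sum is therefore at least $c\Lambda^{1+\gamma}$.

By (4), on $[0,\tau\wedge t_1)$ and for large $\Lambda$, the drift of $\phi(y)$ is at most

$$-c\Lambda^{1+\gamma}+K\Lambda+K(\max\nolimits_iT_i)\Lambda^2 .$$

Under either hypothesis the drift is bounded above for all values of $\Lambda$. Thus $\mathbb E\,\phi(y(\tau_n\wedge t_1))$ is bounded uniformly in $n$. The function $\phi$ is bounded below and tends to infinity at $\partial\Omega$, so $\mathbb P(\tau\le t_1)=0$. ∎

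**Theorem 1.** Let $\mathcal L$ be a library of scale-free rules of degree $\gamma$. Suppose that all its noise levels are zero or that $\gamma>1$. Then $\mathcal L$ is safe if and only if it is aligned.

*Proof.* Combine Lemmas 6 and 7. ∎

**Remark 1.** Lemma 6 excludes several natural designs at every noise level.

- Rules i) are unsafe unless $\rho_{i\ell}=\alpha_i\sigma_\ell$.
- Rule ii) is unsafe for $\gamma\ne1$, even if every agent uses it. It vanishes at $\nu(e_k-e_\ell)^\top$, which forces equal weights, but it does not vanish at $\nu(1,1,-2)$.
- No rule that depends only on the agent's linearized feasible set $\{\delta:1+v_\ell^\top\delta\ge0\ \forall\ell\}$ is safe. This includes iii). For $v=\nu(1/\sigma_1,-1/\sigma_2,t)$ and small $|t|$, the set does not depend on $t$, whereas $v\sigma=t\nu$ changes sign.

**Remark 2.** At a rest point of the noise-free loop, (2) gives $(y_i-\bar y_i)^\top u_i\ge0$ for all $\bar y_i$, so $u_i=0$. For a safe library this reads

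$$\nabla_i\mathcal J_i+\alpha_i\sum_\ell\lambda_\ell\nabla_ig_\ell=0,\qquad\lambda_\ell=\sigma_\ell/s_\ell,$$

for some $\alpha_i>0$. Proportional multipliers are usually motivated by fairness. Here they follow from safety.

## V. Safe Feedback under Noise

Alignment leaves the magnitude of a rule largely free. We now show that noise removes this freedom at the critical degree. Consider first

$$
\kappa_i(v)=\alpha_i\,v\sigma,\qquad\alpha_i>0,\quad\sigma_\ell>0. \tag{9}
$$

Define

$$F_\alpha=\operatorname{col}(\nabla_i\mathcal J_i/\alpha_i),\qquad \varepsilon=\sum_{\ell=1}^p\sigma_\ell+\sum_{i=1}^N\frac{m_iT_i}{\alpha_i}.$$

For $\bar y\in\Omega$, let $\mathcal V=\sum_iV_i^{\bar x_i}/\alpha_i$. By (2) and (8),

$$
d\mathcal V\le\Big[\varepsilon-(y-\bar y)^\top F_\alpha(y)-\sum_{\ell=1}^p\sigma_\ell\frac{s_\ell(\bar y)}{s_\ell(y)}\Big]dt+dZ, \tag{10}
$$

where $Z$ is a stochastic integral with bounded integrand.

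Near a sharp corner the drift of $\phi$ can be unbounded above, so the proof of Lemma 7 does not apply. We use instead the logarithm of one weighted sum of slacks, chosen for the corner.

**Lemma 8.** Under Assumptions 1 and 2, the law (3), (9) gives $\tau=\infty$ almost surely if $\alpha_i\sigma_\ell\ge T_i$ for all $i$ and $\ell$.

*Proof.* Fix $t_1$. Stopping (10) at $\tau_n\wedge t_1$ with $\bar y=y^\circ$, and letting $n\to\infty$, gives

$$
\mathbb E\int_0^{\tau\wedge t_1}\Lambda\,dt<\infty. \tag{11}
$$

Thus $u$ is integrable up to $\tau$ on $\{\tau\le t_1\}$, almost surely. On this event $x(t)$ has a limit $x(\tau)$, and $y(\tau)\in\partial\Omega$.

Let $P=\operatorname{blkdiag}(\alpha_iM_i)$ and $\underline\sigma=\min_{\ell\le p}\sigma_\ell$. By (4), the noise covariance $\Gamma$ of $y$ satisfies $\Gamma\preceq2\underline\sigma P$. For each nonzero rational vector $\xi\ge0$, put $Q=\xi^\top s(y)$ and $n=\nabla Q$. By Itô's formula, $\log Q$ is a continuous local martingale on $[0,\tau)$ plus the time integral of

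$$
\frac1Q\sum_{\ell=1}^p\frac{\sigma_\ell}{s_\ell}\,n^\top P\nabla s_\ell-\frac{n^\top\Gamma n}{2Q^2}+O(1/Q). \tag{12}
$$

By Lemma 1, outside one null set, none of these countably many local martingales tends to $-\infty$.

Fix a remaining path with $\tau\le t_1$, and let $\mathcal A$ be the set of constraints active at $y(\tau)$. For $\ell\in\mathcal A$, concavity gives $\nabla s_\ell^\top(y^\circ-y(\tau))>0$ at that point. So the convex hull of the active gradients does not contain zero. Its point $n$ of least $P(x(\tau))$-norm satisfies

$$n^\top P\nabla s_\ell\ge n^\top Pn>0\qquad(\ell\in\mathcal A).$$

By continuity, there is a nonzero rational $\xi\ge0$, supported on $\mathcal A$, such that $n^\top P\nabla s_\ell>0$ for all $\ell\in\mathcal A$ and all $t$ near $\tau$. For these times, the inequality $1/s_\ell\ge\xi_\ell/Q$ gives

$$
\sum_{\ell\in\mathcal A}\frac{\sigma_\ell}{s_\ell}\,n^\top P\nabla s_\ell\ \ge\ \frac{\underline\sigma\,n^\top Pn}{Q}\ \ge\ \frac{n^\top\Gamma n}{2Q}.
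$$

The other slacks stay away from zero. Hence (12) is at least $-K/Q\ge-K\Lambda$ near $\tau$, and by (11) its integral is bounded below. But $\log Q\to-\infty$, so the martingale part tends to $-\infty$, a contradiction. ∎

A single constraint shows that this threshold cannot be lowered.

**Lemma 9.** Let $\mathcal L$ be safe, and let $\kappa\in\mathcal L$ have $T=T_\kappa>0$. Then $\gamma\ge1$. If $\gamma=1$, then $\|\kappa(\nu e_\ell^\top)\|\ge T$ for every $\ell$.

*Proof.* Add the noise $S=\sqrt{2T}\,\nu\nu^\top$ to (7). This gives

$$dr=(ar^{-\gamma}-r-1)\,dt+\sqrt{2T}\,dB,\qquad a=\|\kappa(\nu e_\ell^\top)\|,$$

for a scalar Brownian motion $B$. If the conclusion fails, the drift is at most $a'/r$ on some interval $(0,r_1)$, with $0<a'<T$. For $0<\beta<1-a'/T$, the drift of $r^\beta$ there is at most

$$\beta r^{\beta-2}\big(a'-T(1-\beta)\big)\le-c .$$

So $r$ leaves $(0,r_1)$ in finite time almost surely. It leaves through $r_1$ with probability at most $(r(0)/r_1)^\beta<1$. By Lemma 5, $\mathcal L$ is not safe. ∎

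It remains to exclude nonlinear aligned rules. In a thin cone, noise moves the agents quickly across the cone. Unless each agent's force averages to zero, this produces a steady drift along the cone, which can be directed at the vertex. The next lemma gives the algebraic consequence. Call a matrix $C$ *balanced* if $C\mathbf 1=0$.

**Lemma 10.** Let $\mathcal L$ be a safe library of degree one that contains a rule $\kappa_0$ with $T_{\kappa_0}>0$. Let $p\ge3$. Let $E$ be the span of the components of the functions

$$\omega\mapsto\kappa(C\operatorname{diag}\omega),\qquad\omega\in\mathbb R^p_{\ge0},$$

over all $\kappa\in\mathcal L$ and all balanced $C$. Then $\dim E\le p-1$.

*Proof.* See the Appendix. ∎

**Theorem 2.** Let $\mathcal L$ be a library of scale-free rules of degree $\gamma\le1$, with at least one positive noise level. Then $\mathcal L$ is safe if and only if $\gamma=1$ and there are positive constants $\sigma_\ell$ and $\alpha_\kappa$ such that

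$$\kappa(v)=\alpha_\kappa\sum_\ell\sigma_\ell v_\ell\qquad\text{and}\qquad\alpha_\kappa\sigma_\ell\ge T_\kappa$$

for all $\kappa\in\mathcal L$, all $v$ and all $\ell$.

*Proof.* Sufficiency is Lemma 8. Conversely, let $\mathcal L$ be safe. It is aligned by Lemma 6, and $\gamma=1$ by Lemma 9.

Fix $p\ge3$ and take $\kappa_0$ as in Lemma 10. For $a\ne b$ define

$$k_{ab}(\omega_a,\omega_b)=\nu^\top\kappa_0\big(\nu(\omega_ae_a-\omega_be_b)^\top\big).$$

This function lies in $E$ and has the sign of $\sigma_a\omega_a-\sigma_b\omega_b$.

For a fixed index $q$, the $p-1$ functions $k_{\ell q}$ with $\ell\ne q$ are linearly independent. Indeed, only $k_{aq}$ is nonzero at the point with $\omega_a=2/\sigma_a$ and $\omega_\ell=1/\sigma_\ell$ for $\ell\ne a$. By Lemma 10 they form a basis of $E$.

Given $a\ne b$, choose $q\notin\{a,b\}$ and write $k_{ab}=\sum_{\ell\ne q}\beta_\ell k_{\ell q}$. Setting every coordinate except $\omega_a$ and $\omega_b$ to zero gives

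$$k_{ab}(\omega_a,\omega_b)=\beta_ak_{aq}(\omega_a,0)+\beta_bk_{bq}(\omega_b,0).$$

By homogeneity the right side is linear. So every $k_{ab}$ is linear, and hence so is every element of $E$.

Any $v$ supported on the first $p-1$ columns equals $C\operatorname{diag}(1,\dots,1,0)$ for a balanced $C$. Since $p$ is arbitrary, linearity in $\omega$ gives, for every $\kappa\in\mathcal L$ and every $v$,

$$\kappa(v)=\sum_\ell\psi_\ell(\sigma_\ell v_\ell),\qquad\psi_\ell(z):=\kappa(ze_\ell^\top/\sigma_\ell).$$

By alignment, $\sum_\ell\psi_\ell(z_\ell)=0$ whenever $\sum_\ell z_\ell=0$. With two nonzero terms this says $\psi_a(z)=-\psi_b(-z)$ for all $a\ne b$. So all the $\psi_\ell$ equal one odd map $\psi$. With three terms it says that $\psi$ is additive, and hence linear by continuity.

Finally, $\psi(z)$ is a positive multiple of $z$ for every $z$, so $\psi=\alpha_\kappa I$ with $\alpha_\kappa>0$. Lemma 9 gives $\alpha_\kappa\sigma_\ell\ge T_\kappa$. ∎

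The law singled out by Theorem 2 also seeks the equilibrium.

**Theorem 3.** Under the hypotheses of Lemma 8, suppose that $(y-y')^\top(F_\alpha(y)-F_\alpha(y'))\ge\mu\|y-y'\|^2$ on $\Omega$ for some $\mu>0$. Let $y^*\in\Omega$ be the normalized equilibrium defined by $F_\alpha(y^*)^\top(y-y^*)\ge0$ for all $y\in\Omega$. Then, almost surely, the constraints hold strictly for all time and

$$\limsup_{t\to\infty}\frac1t\int_0^t\|y(t')-y^*\|^2\,dt'\le\frac{\varepsilon}{\mu}.$$

*Proof.* Safety is Lemma 8. With $\bar y=y^*$, the bracket in (10) is at most $\varepsilon-\mu\|y-y^*\|^2$. Integrate, and use $\mathcal V\ge0$ and $Z(t)=o(t)$. ∎

**Remark 3.** For $\alpha_i=1$, $\sigma_\ell=\rho$ and $T_i=T$, the point $y^*$ is the variational GNE and $\varepsilon=p\rho+mT$. The law of [1] is thus safe, in the sense of Definition 2, exactly when $\rho\ge T$. Under persistent noise its barrier weight cannot be made arbitrarily small.

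**Remark 4.** Lemmas 4, 7 and 8 use the cost term in (3) only through its boundedness on finite horizons. Their conclusions therefore also hold for the partial-information law of [1, Sec. V], whose estimates solve a linear equation driven by the bounded signal $y$.

## VI. General Memoryless Feedback

The need for a common price does not come from scale invariance. Fix $p$, and let $k(C,s)$ be any continuous rule defined for $s>0$. We assume only that

$$
\hat k(C,s)=\lim_{r\downarrow0}\frac{k(C,rs)}{1+\|k(C,rs)\|} \tag{13}
$$

exists for all $(C,s)$. This holds for every semialgebraic rule. Different rules may now grow at different rates. In exchange, we require safety for agents with unsynchronized clocks:

$$
\dot y_j=\omega_j(t)M_jk_j(C_j,Ay),\qquad\omega_j(t)\in(0,1]. \tag{14}
$$

**Theorem 4.** Consider a family of continuous rules satisfying (13). Suppose that no solution of (14) starting in $\{Ay>0\}$ reaches its boundary in finite time, for any finite population, any $C_j$, any $M_j\succ0$ and any measurable $\omega_j$. Then for each $s>0$ there is a vector $\lambda(s)\ne0$, common to the family, such that $\hat k(C,s)$ is a nonnegative multiple of $C\lambda(s)$ whenever $C\lambda(s)\ne0$.

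*Proof.* Fix $s$. By the argument following (6), it suffices to show that the vectors $C^\top M\hat k(C,s)$ do not generate $\mathbb R^p$ as a convex cone.

Suppose they do. Then finitely many of them, $z_1,\dots,z_N$, already do. Expressing $-s-\sum_jz_j$ as a nonnegative combination gives $-s=\sum_ja_jz_j$ with all $a_j>0$. Rescale the $M_j$ so that $a_j=1/2$. Put

$$z_j(r)=\frac{C_j^\top M_jk_j(C_j,rs)}{1+\|k_j(C_j,rs)\|}.$$

The $z_j$ span $\mathbb R^p$ and $z_j(r)\to z_j$. So, on some interval $(0,r_0]$, there are continuous $a_j(r)\in(0,1)$ with $\sum_ja_j(r)z_j(r)=-s$.

The matrix $A$ is onto, so we can start from $Ay(0)=r_0s$. For $t<r_0$, set $r=r_0-t$ and $\omega_j=a_j(r)/(1+\|k_j(C_j,rs)\|)$. Then (14) has a solution with $Ay(t)=(r_0-t)s$, which reaches the boundary at time $r_0$. ∎

If the rules depend only on $C/s$, one can take $\lambda_\ell(s)=\lambda_\ell(\mathbf 1)/s_\ell$. The logarithmic form of the price thus appears without any homogeneity assumption.

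## VII. Two-Agent Example

Consider two scalar integrators in the triangle defined by

$$s_1=ay_2-y_1,\qquad s_2=ay_1-y_2,\qquad s_3=1-y_1-y_2,\qquad a>1.$$

Both use log-barriers. On the first two constraints, agent 1 has weights $(\beta\rho,\rho)$ and agent 2 has weights $(\rho,\beta\rho)$. Without noise, near the origin and for any game,

$$\frac{d}{dt}(y_1+y_2)=-\rho(\beta-a)\Big(\frac1{s_1}+\frac1{s_2}\Big)+O(1).$$

Since $s_1+s_2=(a-1)(y_1+y_2)$, every solution starting near the origin has a finite lifetime when $\beta>a$. For $a=1.01$, a two percent mismatch in the weights is enough.

Now let both agents use the weight $\rho$ throughout, and add the noise $\sqrt{2T}\,dW_i$. On the diagonal $s_1=s_2=s$, the drift of $-\log s_1-\log s_2$ is

$$\frac{2}{s^2}\big[T(1+a^2)-\rho(a-1)^2\big]+O(1/s).$$

Bounding the drift of the barrier itself would require $\rho\ge T(1+a^2)/(a-1)^2$, which is about $2\times10^4\,T$ for $a=1.01$. Lemma 8 shows that $\rho\ge T$ suffices.

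## VIII. Collision Avoidance

The same failure occurs for collision constraints, which are not convex and so lie outside Assumption 2. Consider six planar integrator robots of unit diameter, with gaps $s_{ij}=\|y_i-y_j\|-1$. Each has a bounded nominal input and a log-barrier against every other robot:

$$\dot y_i=O(1)+\sum_{j\ne i}\rho_{ij}\frac{\nabla_is_{ij}}{s_{ij}}.$$

Place robots $j=1,2,3$ counterclockwise at the vertices of an equilateral triangle with unit sides. Let $n_j(\vartheta)$ be the outward radial unit vector at robot $j$, rotated by $\vartheta$. Place robot $j+3$ at $y_j+n_j(15^\circ)$. This configuration has exactly three inner and three outer contacts. Inner robot $j$ gives weight $1$ to its predecessor in the triangle and to robot $j+3$. All other weights are $0.02$.

Let $Q$ be the sum of the three inner gaps plus $1.6$ times the sum of the three outer gaps. At the configuration above,

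$$\nabla_jQ=\sqrt3\,n_j(0)-1.6\,n_j(15^\circ),\qquad\nabla_{j+3}Q=1.6\,n_j(15^\circ).$$

The predecessor pushes robot $j$ along $n_j(30^\circ)$, and the successor pushes it along $n_j(-30^\circ)$. In $\dot Q$, the reciprocals of an inner and an outer gap therefore have the coefficients

$$(1.5-1.6\cos15^\circ)+0.02\,(1.5-1.6\cos45^\circ)<-0.03,$$

$$(1.6-\sqrt3\cos15^\circ)+0.02\cdot1.6<-0.03 .$$

Near this configuration we thus have $\dot Q\le-0.02\Lambda$ and $\|\dot y\|\le K\Lambda$, where $\Lambda$ is the sum of the six reciprocal gaps. The path length is at most $KQ(0)$, so a solution that starts close enough stays in this neighbourhood. Since $\Lambda\ge1/Q$, every such solution ends in a collision in finite time.

## IX. Conclusions

Among memoryless, decentralized, scale-free rules of a common degree, safety on all convex constraint sets forces the direction of one weighted log-barrier. Under noise, and at the smallest possible degree, it forces the log-barrier itself, with weights no smaller than the noise levels.

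Two questions remain open. Our proof of linearity uses noise whose intensity depends on the slacks, and we do not know whether constant intensities already force it. We have also not classified controllers with memory, which might reach agreement by signalling through the constraints.

## Appendix: Proof of Lemma 10

By Lemma 6, the library is aligned with some weights $\sigma$. Take any finite list of pairs $(\kappa_j,C_j)$ with $C_j$ balanced, and give these agents no noise. For each $a<b$, add an agent with rule $\kappa_0$ and matrix $\nu d_{ab}^\top$, where $d_{ab}=e_a-e_b$. All gains are $M_j=I$.

On the simplex $\Delta=\{\theta>0:\mathbf 1^\top\theta=1\}$, define

$$U(\theta)=\operatorname{col}\big(\kappa_j(C_j/\theta)\big).$$

By homogeneity and continuity, it suffices to show that the components of $U$ span a space of dimension at most $p-1$ on $\Delta$.

Since $\mathbf 1^\top A=0$, the field $AU$ is tangent to $\Delta$. Let $\Phi(\theta)=-\sum_{\ell\le p}\sigma_\ell\log\theta_\ell$, with minimizer $\theta^*$ on $\Delta$. Writing $\lambda_\ell=\sigma_\ell/\theta_\ell$, we have

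$$
\nabla\Phi^\top AU=-\sum_j(C_j\lambda)^\top\kappa_j(C_j/\theta)<0\qquad(\theta\ne\theta^*). \tag{15}
$$

Indeed, each term of the sum is nonnegative. The terms of the added agents all vanish only when $\lambda$ is a multiple of $\mathbf 1$, that is, at $\theta^*$.

Fix a level $L>\Phi(\theta^*)$, and let $D=\{\Phi<L\}$ and $\Theta=\{\Phi\le L+1\}$. A *noise profile* is a collection of Lipschitz functions $0\le\eta_{ab}<\sqrt{2T_{\kappa_0}}$ that are positive on $D$ and zero outside $D$. The added agent $(a,b)$ receives the noise matrix $\eta_{ab}(\theta)\nu\nu^\top$. Let $S(\theta)$ be the resulting block-diagonal matrix, and consider

$$
d\theta=AU(\theta)\,dt+AS(\theta)\,dW. \tag{16}
$$

Its covariance is $\sum_{a<b}\eta_{ab}^2d_{ab}d_{ab}^\top$, so it is elliptic on $D$. By (15), the compact set $\Theta$ is invariant.

### A. Ergodicity

From any point of $\Theta$, the process enters $D$. Otherwise it would follow the noise-free flow, which converges to $\theta^*\in D$ by (15). Hence the relatively open sets $\{\theta:\mathbb P_\theta(\theta_t\in D)>0\}$, $t\ge0$, cover $\Theta$. Choose a finite subcover and a time $t_0$ larger than all its times.

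Let $B$ be a ball with closure in $D$. By Lemma 2a), applied to smooth subdomains of $D$, we have $\mathbb P_\theta(\theta_{t_0}\in B)>0$ for all $\theta\in\Theta$. This probability is lower semicontinuous in $\theta$, so it has a positive minimum. A second use of Lemma 2a) shows that all transition probabilities at time $t_0+1$ dominate a positive multiple of Lebesgue measure on $B$.

Lemma 3 therefore applies. For every noise profile, (16) has a unique invariant law $\pi$ on $\Theta$. Since $B$ was arbitrary, $\pi$ charges every nonempty open subset of $D$.

### B. Safety Forces Zero Mean Force

We claim that $\bar U=\int U\,d\pi$ is zero for every noise profile. Suppose not. Stationarity in (16) gives $A\bar U=0$. For small $\epsilon>0$, replace $A$ by

$$A_\epsilon=A-\epsilon\,\theta^*\bar U^\top,$$

and let $U_\epsilon$ be the corresponding stacked force. Since $A_\epsilon(-\bar U)=\epsilon\|\bar U\|^2\theta^*>0$, the point $y(0)=-\bar U$ is strictly feasible.

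Consider (5) with $s=A_\epsilon y$, $w=0$ and noise $S(\theta)$, where

$$r=\mathbf 1^\top s=-\epsilon\,\bar U^\top y,\qquad\theta=s/r .$$

It reads $dy=(U_\epsilon(\theta)/r-y)\,dt+S(\theta)\,dW$, with $\theta(0)=\theta^*$. In the clock $d\varsigma=dt/r^2$, Itô's formula gives

$$
d\theta=(I-\theta\mathbf 1^\top)A_\epsilon\big[(U_\epsilon+\epsilon SS^\top\bar U)\,d\varsigma+S\,d\tilde W\big], \tag{17}
$$

$$
d\log r=-\big[\epsilon\,\bar U^\top U_\epsilon+\tfrac12\epsilon^2\|S^\top\bar U\|^2+r^2\big]d\varsigma-\epsilon\,\bar U^\top S\,d\tilde W, \tag{18}
$$

where $\tilde W$ is a Brownian motion.

Equation (17) is autonomous. Its coefficients are Lipschitz in $(\theta,\epsilon)$ for $\theta\in\Theta$, and it reduces to (16) at $\epsilon=0$. Near $\partial\Theta$ there is no noise and (15) is strict, so $\Theta$ remains invariant for small $\epsilon$. We may thus solve (17)–(18) for all $\varsigma\ge0$ and recover the solution of (5) by changing the clock back.

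By uniform ergodicity, there is $\varsigma_1$ such that, for $\epsilon=0$,

$$\mathbb E_\theta\int_0^{\varsigma_1}\bar U^\top U_\epsilon(\theta_\varsigma)\,d\varsigma\ge2\qquad\text{for all }\theta\in\Theta.$$

By Grönwall's inequality, the solutions of (17) and (16) differ by $O(\epsilon)$ in $L^2$ on $[0,\varsigma_1]$, uniformly in the initial point. So the same expectation is at least one for small $\epsilon$. Fix such an $\epsilon$.

The integrals of $\bar U^\top U_\epsilon$ over consecutive intervals of length $\varsigma_1$ are bounded and have conditional means at least one. The strong law for bounded martingale differences, together with Lemma 1 and (18), gives

$$\limsup_{\varsigma\to\infty}\frac{\log r}{\varsigma}\le-\frac{\epsilon}{\varsigma_1}\qquad\text{almost surely.}$$

Hence $s\to0$ at the finite physical time $\int_0^\infty r^2\,d\varsigma$. Moreover, $\int\|U_\epsilon\|r^{-1}dt=\int\|U_\epsilon\|\,r\,d\varsigma<\infty$ and $S$ is bounded, so $y$ stays bounded until then. By Lemma 5 the library is not safe. This contradiction proves the claim.

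### C. Zero Mean Force Bounds the Dimension

Fix a noise profile, with generator $\mathcal G$, and a component $k$ of $U$. Since $\int k\,d\pi=0$, the integral

$$h(\theta)=\int_0^\infty\mathbb E_\theta\,k(\theta_t)\,dt$$

converges uniformly and defines a continuous function on $\Theta$. By the Markov property, $h(\theta_t)+\int_0^tk\,dt'$ is a martingale. On any ball with closure in $D$, optional stopping identifies $h$ with the solution from Lemma 2b) that has the same boundary values. Thus $h\in C^2(D)$ and $\mathcal Gh=-k$ on $D$.

Suppose the Hessian of $h$ on $\mathbf 1^\perp$ is nonzero somewhere in $D$. The matrices $d_{ab}d_{ab}^\top$ span the symmetric forms on $\mathbf 1^\perp$. So, for some pair $(a,b)$, the function $H=d_{ab}^\top\nabla^2h\,d_{ab}$ has a constant nonzero sign on a ball $B$ with closure in $D$.

Replace $\eta_{ab}^2$ by $\eta_{ab}^2+\chi$, where $\chi\ge0$ is a small, nonzero, smooth function with compact support in $B$. This gives another noise profile, with invariant law $\pi'$. For the new process, consider

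$$h(\theta_t)+\int_0^t\big(k-\tfrac12\chi H\big)(\theta_{t'})\,dt' .$$

This is a local martingale while $\theta_t\in B$, by Itô's formula. It is also one while $\theta_t\notin\operatorname{supp}\chi$, because the two equations coincide there and have unique solutions. The alternating times of leaving $B$ and hitting $\operatorname{supp}\chi$ do not accumulate. So it is a local martingale for all time, and a martingale because it is bounded on bounded intervals.

Taking expectations under $\pi'$ gives

$$\int k\,d\pi'=\tfrac12\int\chi H\,d\pi'\ne0,$$

which contradicts part B.

Hence $h$ is affine on the convex set $D$, and there $k=-\nabla h^\top AU$ with $\nabla h$ constant. The field $AU$ takes values in the $(p-1)$-dimensional space $\mathbf 1^\perp$. So the components of $U$ span a space of dimension at most $p-1$ on $D$. Linear independence of finitely many functions is witnessed at finitely many points, and $D$ exhausts $\Delta$ as $L\to\infty$. The same bound therefore holds on $\Delta$. ∎
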